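\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[small]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{restated}[1]
  {\begin{trivlist}\item[\hspace{\labelsep}\textbf{Theorem~\ref{#1}.}]\itshape}
  {\end{trivlist}}
\newcommand{\MIS}{\texttt{MIS}}
\newcommand{\RS}{\texttt{R32}}

\title{Distributed Reconfiguration of Maximal Independent Sets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel and Rabie proved that in a connected network of diameter greater than 3, any maximal independent set (MIS) can be turned into any other in 28 steps, so that all intermediate sets are independent and 4-dominating and no step changes two adjacent nodes. They compute such a schedule in $O(\MIS+\RS)$ rounds of the LOCAL model, where $\MIS$ and $\RS$ are the worst-case costs of computing an MIS and a $(3,2)$-ruling set. Their proof sorts the components of the union of the two sets into several types and builds a schedule for each type.

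We give a short, self-contained proof that does not look at these components. A single formula, based on distance layers, connects both given sets to one greedily chosen independent set. Under the same hypotheses, this gives a schedule of length 14 in $O(\MIS)$ rounds.
\end{abstract}

\section{Introduction}
Suppose that a network is monitored by the nodes of a maximal independent set $\alpha$, and that this duty is to be handed over to another maximal independent set $\beta$. Adjacent nodes may never be on duty together, and they may not change their status in the same step. Meanwhile, no part of the network should be left far from a monitor. A sequence of sets that performs such a handover is a \emph{reconfiguration schedule}. We want it to be short, and we want the nodes to agree on it after few rounds of communication.

Censor-Hillel and Rabie~\cite{CR} introduced this problem. They showed that one cannot always keep a monitor within distance 3 of every node. Their main theorem says that distance 4 can be kept in every connected graph of diameter greater than 3, by a schedule of length 28 that is computed in $O(\MIS+\RS)$ rounds. Here $\MIS$ and $\RS$ denote the worst-case round complexities of computing an MIS and a $(3,2)$-ruling set. We give a simpler proof of their theorem, in the following slightly stronger form (Section~\ref{sec:main}).

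\begin{theorem}\label{th:main}\textbf{(informal)}
In a connected graph of diameter greater than 3, every two maximal independent sets are joined by a reconfiguration schedule of length 14 whose sets are independent and 4-dominating. The nodes can compute this schedule in $O(\MIS)$ rounds.
\end{theorem}

The proof in~\cite{CR} first eliminates $\alpha\cap\beta$ and then classifies the components induced by $\alpha\cup\beta$. It has separate constructions for components of diameter at least 3, for small non-isolated components and for small isolated ones. Each of these has subcases, and the updates are ordered so that different components cover one another.

We use one construction for all inputs. It rests on the following observation. Divide the graph into layers by the distance from some set of nodes. If a node walks three layers inwards and then steps to a member of an MIS, it ends at least two layers below its own. So the inner part of \emph{any} MIS 4-dominates the next two layers, and we may leave these two layers empty. Two empty layers are also enough room to move the boundary between an inner and an outer independent set without a conflict. We slide this gap across the layers twice, once to take $\alpha$ out and once to bring $\beta$ in.

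\subsection{Related work}

\subparagraph{Distributed Reconfiguration.}
Distributed schedules were studied for colorings by Bonamy et al.~\cite{BORSU}, for maximal independent sets in~\cite{CR}, and for vertex covers by Censor-Hillel et al.~\cite{CMRT}. The only earlier proof of the constant-length theorem that we know of is the one in~\cite{CR}, and we keep two of its ideas. Lemma~2 there reconfigures a single component of $\alpha\cup\beta$ by distance layers around a ruling set, and Lemmas~4 and~5 there temporarily insert an extra node to cover a region that is being changed. What we add is a layering of the whole graph in which one rule handles all nodes. Bousquet et al.~\cite{BFHR} follow a related plan for recoloring: they fix a set of far-apart nodes and use it to connect both given colorings to a common third one.

\subparagraph{Distributed Constructions.}
Solving a problem layer by layer, from the outside towards a ruling set, is the layering technique that Ghaffari et al.~\cite{GHKM} use for $\Delta$-coloring. Its sequential form, a greedy pass that ends at a chosen root, appears in Lov\'asz's proof of Brooks' theorem~\cite{Lovasz}. We build our intermediate set in this order. Our only subroutine is an MIS algorithm, which we use as a black box. For bounded degree we use the result of Barenboim et al.~\cite{BEK} that an MIS of a graph of maximum degree $\Delta$ can be computed deterministically in $O(\Delta+\log^*n)$ rounds.

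\subparagraph{Centralized Reconfiguration.}
Joining two solutions through a canonical third one is a standard method. It was applied to dominating sets by Haddadan et al.~\cite{HIMNOST} and to distance-$r$ dominating sets by Banerjee and Hoang~\cite{BH}. Those works change one token at a time and constrain the size of the set, whereas here many nodes may change together and the size is unconstrained.

\section{Preliminaries}
\label{sec:prelim}
The network is a connected graph $G=(V,E)$ on $n$ nodes, with distinct identifiers of $O(\log n)$ bits.\footnote{Connectivity is implicit in~\cite{CR}. It cannot simply be dropped: two disjoint edges with $\alpha\neq\beta$ admit no schedule. If every component of a graph has diameter greater than 3, the theorem applies to each component separately.} We use the LOCAL model: in each synchronous round, a node may send an arbitrary message to each neighbor. Every node is told whether it belongs to each of two maximal independent sets $\alpha$ and $\beta$, which may intersect. It must output its membership in each set of the schedule.

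All distances are measured in $G$, and the distance between two sets is the least distance between their members. We write $N[v]$ for the set consisting of $v$ and its neighbors. Every MIS meets $N[v]$ for every node $v$. A set $U$ \emph{covers} $v$ if $d(v,U)\le4$, and it is \emph{4-dominating} if it covers all nodes. An \emph{$(x,y)$-ruling set} has pairwise distances at least $x$ and is within distance $y$ of every node. Thus the $(2,4)$-ruling sets are the independent 4-dominating sets.

\begin{definition}[\textbf{Reconfiguration Schedules}~\cite{CR}]
\label{def:schedule}
Let $P$ be a property of sets of nodes. A sequence $(S_0,\dots,S_\ell)$ of subsets of $V$ is an \emph{$(\alpha,\beta,P)$-reconfiguration schedule} of length $\ell$ if
\begin{enumerate}
\item it starts at $S_0=\alpha$ and ends at $S_\ell=\beta$,
\item each of $S_1,\dots,S_{\ell-1}$ has property $P$, and
\item the symmetric difference $S_{i-1}\oplus S_i$ is independent for $1\le i\le\ell$.
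\end{enumerate}
\end{definition}

We let $\MIS\ge1$ be the number of rounds needed to compute an MIS in a worst-case graph on at most $n$ nodes. As in~\cite{CR}, we run this subroutine also on virtual graphs that $G$ simulates with constant overhead. We call it seven times, so if it is randomized, its failure probability grows by a factor of at most seven.

\section{An MIS reconfiguration schedule of length 14}
\label{sec:main}
We prove the following statement.

\begin{restated}{th:main}\textbf{(formal)}
Let $P$ be the property of being a $(2,4)$-ruling set. If $G$ is a connected graph of diameter greater than 3 and $\alpha,\beta$ are maximal independent sets of $G$, then there is an $(\alpha,\beta,P)$-reconfiguration schedule of length 14, and it can be computed in $O(\MIS)$ rounds.
\end{restated}

Repeating the last set extends the schedule to length exactly 28, so this contains the main theorem of Censor-Hillel and Rabie~\cite[Theorem~2]{CR}. We also recover their bound for graphs of bounded degree.

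\begin{corollary}
\label{cor:bounded}
If in addition $G$ has bounded degree, then $O(\log^*n)$ rounds suffice to compute the schedule.
\end{corollary}

The proof has three parts. We first choose far-apart \emph{anchors}, each containing a node of $\alpha$ and a node of $\beta$, and layer the graph around them. We then build an independent set $\gamma$ that avoids the two innermost layers. Finally, we connect $\gamma$ to each of $\alpha$ and $\beta$ by sliding this empty gap outwards.

\subsection{Anchors and levels}
A \emph{pair} is a set $\{a,b\}$ in which $a\in\alpha$ and $b\in\beta$ are equal or adjacent.

\begin{lemma}
\label{lem:anchors}
In $O(\MIS)$ rounds one can compute a family of pairs, called \emph{anchors}, such that distinct anchors are at distance at least 6 and every node is within distance 7 of an anchor.
\end{lemma}
\begin{proof}
Each $a\in\alpha$ picks some $b\in\beta\cap N[a]$ and forms the pair $e_a=\{a,b\}$. Let $H$ be the graph on $\alpha$ in which distinct nodes $a,a'$ are adjacent when $d(e_a,e_{a'})\le5$. Compute an MIS of $H$, and let the anchors be the pairs formed by its members. By independence, they are at distance at least 6 from each other.

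Given a node $v$, take $a\in\alpha\cap N[v]$. All of $e_a$ is within distance 2 of $v$. By maximality, $e_a$ is within distance 5 of an anchor, possibly itself. Hence $v$ is within distance 7 of that anchor.

Neighbors in $H$ are at distance at most 7 in $G$, so $H$ can be built in $O(1)$ rounds and simulated with constant overhead.
\end{proof}

Fix these anchors. The \emph{level} $h(v)\in\{0,\dots,7\}$ of a node $v$ is its distance from the nearest anchor, which it learns in $O(1)$ rounds. The levels of adjacent nodes differ by at most 1.

\subsection{The intermediate set}
We choose $\gamma$ greedily, from level 7 down to level 2. To make sure that it also covers levels 0 and 1, we first place one node near each anchor. This is our only use of the diameter.

\begin{lemma}
\label{lem:gamma}
If $G$ is connected and has diameter greater than 3, then in $O(\MIS)$ rounds one can compute an independent set $\gamma$ of nodes of level at least 2 such that
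\begin{enumerate}[label=(\alph*)]
\item $\gamma$ is 4-dominating, and
\item for every node $v$ with $h(v)\ge4$, some $u\in\gamma\cap N[v]$ has $h(u)\ge h(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ be an anchor. If all nodes were within distance 1 of $e$, the diameter would be at most 3. So, by connectivity, some node is at distance exactly 2 from $e$. Choose one and call it the \emph{seed} of $e$. It is at distance at least $6-2=4$ from every other anchor, so its level is 2. It is at distance at least $6-2-2=2$ from every other seed, so the seeds are independent.

Start with $\gamma$ equal to the set of seeds. For $j=7,6,\dots,2$ in turn, take the nodes $v$ of level $j$ with $N[v]\cap\gamma=\emptyset$, and add to $\gamma$ an MIS of the subgraph that they induce. This keeps $\gamma$ independent, and after stage $j$ the set $\gamma$ meets $N[v]$ for every $v$ of level $j$. The cost is six MIS computations and $O(1)$ further rounds.

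For (a), a node of level at least 2 is within distance 1 of $\gamma$. A node of level at most 1 is within distance 1 of an anchor, and hence within distance $1+1+2=4$ of its seed.

For (b), take $u\in\gamma\cap N[v]$ right after stage $h(v)$. At that time, $\gamma$ contains only seeds and nodes of level at least $h(v)$. Since $h(u)\ge h(v)-1\ge3$, the node $u$ is not a seed.
\end{proof}

\subsection{Sliding the gap}
Let $\mu$ be either $\alpha$ or $\beta$. Define
\[
T_i=\{v\in\mu : h(v)<i\}\ \cup\ \{v\in\gamma : h(v)>i+1\}\qquad\text{for }0\le i\le6,
\]
and let $T_7=\mu$. Note that $T_0=\gamma$, and that $T_6\subseteq\mu$ because no level exceeds 7. See Figure~\ref{fig:gap}.

\begin{figure}[ht]
\centering
$\begin{array}{c@{\qquad}cccccccc}
\toprule
\text{level} & 0&1&2&3&4&5&6&7\\
\midrule
T_0 & \cdot&\cdot&\gamma&\gamma&\gamma&\gamma&\gamma&\gamma\\
T_1 & \mu&\cdot&\cdot&\gamma&\gamma&\gamma&\gamma&\gamma\\
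T_2 & \mu&\mu&\cdot&\cdot&\gamma&\gamma&\gamma&\gamma\\
T_3 & \mu&\mu&\mu&\cdot&\cdot&\gamma&\gamma&\gamma\\
T_4 & \mu&\mu&\mu&\mu&\cdot&\cdot&\gamma&\gamma\\
T_5 & \mu&\mu&\mu&\mu&\mu&\cdot&\cdot&\gamma\\
T_6 & \mu&\mu&\mu&\mu&\mu&\mu&\cdot&\cdot\\
T_7 & \mu&\mu&\mu&\mu&\mu&\mu&\mu&\mu\\
\bottomrule
\end{array}$
\caption{On each level, $T_i$ agrees with $\mu$, agrees with $\gamma$, or is empty (shown by a dot).}
\label{fig:gap}
\end{figure}

\begin{lemma}
\label{lem:slide}
The union $T_i\cup T_{i+1}$ is independent for $0\le i\le6$, and each of $T_0,\dots,T_7$ is 4-dominating.
\end{lemma}
\begin{proof}
For $i\le5$, the union $T_i\cup T_{i+1}$ consists of the nodes of $\mu$ of level at most $i$ and the nodes of $\gamma$ of level at least $i+2$. Both parts are independent, and no edge joins them because no edge skips a level. For $i=6$, the union is $\mu$.

The sets $T_0=\gamma$ and $T_7=\mu$ are 4-dominating, by Lemma~\ref{lem:gamma}(a) and by maximality. Now let $1\le i\le6$ and let $v$ be any node.
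\begin{itemize}
\item If $h(v)\le3$, then an anchor nearest to $v$ lies entirely within distance 4 of $v$. It contains a node of $\mu$, which has level 0 and so belongs to $T_i$.
\item If $4\le h(v)\le i+1$, then three steps along a shortest path to a nearest anchor lead to a node $w$ of level at most $i-2$. A node of $\mu\cap N[w]$ has level at most $i-1$, so it belongs to $T_i$, and it is within distance 4 of $v$.
\item If $h(v)\ge4$ and $h(v)>i+1$, then the node $u\in\gamma\cap N[v]$ given by Lemma~\ref{lem:gamma}(b) belongs to $T_i$.
\end{itemize}
In each case $T_i$ covers $v$.
\end{proof}

\subsection{Completing the proof}
\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Write $T_i^\alpha$ and $T_i^\beta$ for the sets $T_i$ obtained with $\mu=\alpha$ and $\mu=\beta$. The schedule is
\[
\alpha=T_7^\alpha,\ T_6^\alpha,\ \dots,\ T_1^\alpha,\ \gamma,\ T_1^\beta,\ \dots,\ T_6^\beta,\ T_7^\beta=\beta,
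\]
which has length 14. By Lemma~\ref{lem:slide}, all its sets are 4-dominating and the union of any two consecutive sets is independent. That union contains both sets and their symmetric difference, so these are independent too. All conditions of Definition~\ref{def:schedule} follow.

The output of a node depends only on its level and on its membership in $\alpha$, $\beta$ and $\gamma$. By Lemmas~\ref{lem:anchors} and~\ref{lem:gamma}, it knows these after $O(\MIS)$ rounds.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:bounded}}]
The MIS subroutine is run once on $H$, whose edges join nodes at distance at most 7 in $G$, and six times on subgraphs of $G$. All these graphs have bounded degree, so each call takes $O(\log^*n)$ rounds~\cite{BEK}.
\end{proof}

\section{Discussion and Open Questions}
\label{sec:discussion}
Definition~\ref{def:schedule} allows a step to add some nodes and remove others, and our schedule uses this freedom. The steps in the proof of~\cite{CR} only add or only remove. Our proof gives the bound of 28 under this restriction as well: between every two consecutive sets insert their union, which is independent and 4-dominating by Lemma~\ref{lem:slide}. We have favored a uniform formula over a small constant. What is the least length that suffices in all connected graphs of diameter greater than 3?

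The schedule of~\cite{CR} has a feature that is not part of their theorem, namely that the nodes of $\alpha\cap\beta$ stay selected throughout. Ours may remove such a node and later restore it. Is there an equally short proof that avoids this?

Finally, an MIS of $G^2$ is a $(3,2)$-ruling set, so dropping the term $\RS$ does not improve the round complexity as a function of $n$. We do not address the question, raised in~\cite{CR}, of whether a constant-length schedule can be computed faster in general graphs.

\end{document}
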